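# When Is PCA Optimal for Pooled Sequences? An Information-Theoretic Threshold in the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far arbitrary estimators can improve on spectral signal recovery from long attention-pooled sequences. In the model of Seddik (2026), $N$ sequences are drawn from a fixed table of $V$ tokens in dimension $d$, with $d,V,N$ proportional, and each sequence is pooled into one vector. PCA is predicted to undergo two BBP transitions, one for the population covariance and one for the sample covariance. We show that the context length decides whether the second transition is a true barrier, and that the critical length is the vocabulary size, up to logarithmic factors. If the weights spread over at least $V\log^5V$ positions and the pooled vectors carry any fixed positive level of noise, then no estimator beats PCA, at any signal strength. We give the optimal alignment in closed form. With $o(V)$ attended positions, we construct an estimator that removes the second transition for independent tokens, $N>V$ and small noise. It follows that the top eigenvector of the positional correlation matrix can make recovery impossible when sparser weights make it possible.

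## 1 Introduction

Attention pooling compresses a sequence of token embeddings into a weighted average. Seddik [1] studied this operation for a fixed two-class embedding table and asked how well the top eigenvector of the pooled sample covariance recovers the class direction. In his formulas the weights $w$ enter through $\alpha/\kappa$, where $\alpha=w^\top Rw$, $\kappa=\|w\|^2$, and $R$ is the positional correlation matrix. This singles out the top eigenvector of $R$ as the best choice of weights.

That analysis concerns one estimator, and it replaces the pooled vectors by Gaussian ones. The actual vectors are built from discrete token counts, which a better estimator might exploit. We ask when it can. We prove **(1)** that for long contexts, every event that is exponentially unlikely in a Gaussian model is unlikely in the sequence model (Theorem 1); **(2)** an exact limit on the alignment of all estimators in that regime, attained by PCA (Theorem 2); **(3)** that this limit fails for contexts of length $o(V)$, and also fails without noise (Theorem 3); and **(4)** consequences for optimal and causal weights that hold for all estimators (Sections 4 and 5).

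**Related work.** The spectral theory of spiked matrices goes back to [2, 3, 4]. Information-theoretic limits under independent Gaussian noise are established in [5, 6], among others. Rotationally invariant noise is treated by the replica method in [7, 8]. The noise in [1] belongs to neither class, since it is the product of a Gaussian table and a discrete matrix of extensive rank.

The closest idea is the denoising–factorisation transition proposed by Barbier, Camilli, Ko and Okajima [9]. On numerical and mean-field evidence, they argue that spectral denoising of an extensive-rank product is optimal until its factors become identifiable. Our results prove a transition of this kind for pooled sequences, driven by the context length. Sakata and Kabashima [10] predicted that linearly many samples can suffice for dictionary learning.

Normal approximation of multinomials [11] does not reach our regime: each count has skewness about $\sqrt{V/T}$, so even one count vector is far from Gaussian when $T\ll V^2$. The entropic CLT for Gram matrices [12] requires one dimension to exceed the cube of the other. To our knowledge, no lower bound for arbitrary estimators has appeared for the model of [1].

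## 2 Sequence Statistical Model

### 2.1 Embedding table and sequences

We use the model of [1]. The table $E\in\mathbb R^{d\times V}$ has columns $e_v=s_v\mu+z_v$, where $s\in\{\pm1\}^V$ is balanced and the $z_v\sim\mathcal N(0,I_d)$ are independent. We take $u=\mu/\|\mu\|$ uniform on the sphere, so our lower bounds also hold for the worst-case direction.

The $N$ sequences are i.i.d. Sequence $n$ has signs $\xi_n\in\{\pm1\}^T$ with $\mathbb E\xi_n\xi_n^\top=R$. Given the signs, its tokens $x_{n,t}$ are independent and uniform on $\{v:s_v=\xi_{n,t}\}$.

### 2.2 Observations

For deterministic weights $w$, put $a=w/\|w\|$. We observe $Y=[y_1,\dots,y_N]$, where
$$y_n=\sum_{t=1}^T a_te_{x_{n,t}}+\sigma g_n,\qquad g_n\overset{\rm iid}\sim\mathcal N(0,I_d).$$
At $\sigma=0$ these are the pooled vectors of [1], divided by $\sqrt\kappa$. An *estimator* is a unit vector $\hat v(Y)$, which may depend on all model parameters. Its *alignment* is $(\hat v^\top u)^2$. The effective context length is
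$$T_{\rm eff}=\|w\|_2^2/\|w\|_\infty^2,$$
which equals $T$ for mean pooling.

**Assumption 1 (Growth rates).** $d/V\to\delta\in(0,1)$ and $d/N\to\gamma\in(0,\infty)$, while $\|\mu\|>0$ and $\sigma\ge0$ are fixed.

**Assumption 2 (Long context).** $T_{\rm eff}\ge V\log^5V$, $\lambda_{\max}(R)=O(1)$, $\alpha/\kappa\to\theta>0$, and $\zeta_n:=a^\top\xi_n$ converges in law to $\mathcal N(0,\theta)$.

### 2.3 Scope of the assumptions

For centered signs with a bounded range of dependence, $\lambda_{\max}(R)$ is bounded and the Gaussian limit follows from the other conditions. We depart from [1] by letting $T$ grow and by adding read-out noise, which models finite precision. Theorem 3 shows that our lower bound needs both a long context and positive noise.

## 3 Main Results

### 3.1 Decomposition of the pooled vectors

Let $\iota_v$ be the standard basis vectors and $P_0$ the projection onto $\{\mathbf 1,s\}^\perp$. Define
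$$\bar z=E\mathbf 1/V,\qquad \bar\mu=Es/V,\qquad Z_0=EP_0,\qquad \Sigma_0=Z_0Z_0^\top/V,\qquad \bar u=\bar\mu/\|\bar\mu\|.$$
The variables $\bar z$, $(u,\bar\mu)$ and $Z_0$ are independent, and $\|\bar\mu\|^2\to\|\mu\|^2+\delta$. Since $\iota_v=\mathbf 1/V+s_vs/V+P_0\iota_v$,
$$y_n=\Big(\sum_ta_t\Big)\bar z+\zeta_n\bar\mu+\frac{Z_0b_n}{\sqrt V}+\sigma g_n,\qquad b_n=\sqrt V\sum_ta_tP_0\iota_{x_{n,t}}.\tag{1}$$
Let $Y^\circ$ be $Y$ with the first term removed. Pooling amplifies the empirical class mean $\bar\mu$, so the spike strength is
$$\rho=\theta(\|\mu\|^2+\delta).$$
The covariance formula in [1] omits $\bar z$ and has $\mu$ in place of $\bar\mu$.

### 3.2 Reduction to a Gaussian model

With independent standard Gaussian $h\in\mathbb R^N$ and $G\in\mathbb R^{d\times N}$, let
$$Y^{G}=\sqrt\rho\,\bar uh^\top+W,\qquad W=(\Sigma_0+\sigma^2I)^{1/2}G.\tag{2}$$

**Theorem 1 (Gaussian reduction).** *Suppose Assumptions 1 and 2 hold and $\sigma>0$. If measurable sets $\mathcal A_d$ satisfy $\mathbb P((\bar u,Y^G)\in\mathcal A_d)\le e^{-cd}$ for some $c>0$ and all large $d$, then $\mathbb P((\bar u,Y^\circ)\in\mathcal A_d)\to0$.*

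*Proof.* See Appendices A and B. ∎

The unknown table hides the coordinate system in which the counts are discrete. Once that system is averaged out, the discreteness changes a second moment by only $e^{o(d)}$.

### 3.3 Optimal alignment for long contexts

Define
$$\beta(\rho)=\sigma^2+\rho+\frac{\rho}{\rho-\delta},\qquad \lambda(\rho)=\beta(\rho)\Big(1-\gamma+\gamma\frac{\beta(\rho)}{\rho}\Big).$$
Let $\rho_*(\sigma)$ be the unique zero of $\lambda'$ on $(\delta+\sqrt\delta,\infty)$. Set $q_\sigma(\rho)=\beta(\rho)\lambda'(\rho)/\lambda(\rho)$ for $\rho>\rho_*(\sigma)$, and $q_\sigma(\rho)=0$ otherwise.

**Theorem 2 (No estimator beats PCA).** *Suppose Assumptions 1 and 2 hold and $\sigma>0$. Every sequence of estimators satisfies*
$$(\hat v^\top u)^2\le\frac{\|\mu\|^2}{\|\mu\|^2+\delta}\,q_\sigma(\rho)+o_P(1).$$
*The top eigenvector of the centered sample covariance of $Y$ attains equality. Moreover, $q_\sigma$ is strictly increasing above $\rho_*(\sigma)$, and $\rho_*(\sigma)\ge\rho_*(0)$.*

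*Proof.* See Appendix C. ∎

With $k=\rho-\delta$, the value above the threshold tends as $\sigma\to0$ to
$$q_0(\rho)=\frac{k^3-(\delta+\gamma+\delta\gamma)k-2\delta\gamma}{k^2(k+\gamma)}.$$
At $\sigma=0$, $\kappa\beta$ is the population outlier of [1], $\kappa\lambda$ is the smaller root of its sample outlier quadratic, and $q_0$ is the corresponding product of two overlaps. Once $\mu$ is replaced by $\bar\mu$, that formula is therefore the small-noise limit for *all* estimators.

### 3.4 Short contexts and exact arithmetic

**Theorem 3 (Removing the sample transition).** *Suppose Assumption 1 holds with $\gamma<\delta$ and $\|\mu\|^2>\sqrt\delta$. Let the signs be independent and uniform, and let $w=\mathbf 1/T$. Assume either*

*(a) $\log^5V\le T=o(V)$, or*

*(b) $\sigma=0$, $\gamma\le\delta/12$ and $V\le T\le V^{O(1)}$.*

*Then, for a constant $C=C(\delta,\gamma,\|\mu\|)$, some estimator satisfies*
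$$(\hat v^\top u)^2\ge\frac{\|\mu\|^2}{\|\mu\|^2+\delta}\Big(1-\frac{\delta}{\|\mu\|^4}\Big)-C\sqrt\sigma-o_P(1).$$

*Proof.* See Appendix D. ∎

The main term is the alignment of PCA with infinitely many sequences. In case (a), $(1+\varepsilon)V$ sequences suffice to reach it. The estimator uses an exhaustive search, and we make no claim about its running time.

### 3.5 The threshold in the context length

Theorems 2 and 3(a) immediately give the following.

**Corollary 1.** *Take independent uniform signs and mean pooling, with $\gamma<\delta$ and $\sqrt\delta<\|\mu\|^2<\rho_*(0)-\delta$. For every sufficiently small $\sigma>0$, positive alignment is achievable if $\log^5V\le T=o(V)$, and is impossible if $T\ge V\log^5V$.*

This interval of signal strengths is never empty. For the ratios $\delta=5/8$ and $\gamma=1/2$ used in [1], it is approximately $0.791<\|\mu\|^2<1.375$. At $\|\mu\|^2=1.3$ and small $\sigma$, the best alignment falls from above $0.42$ to $0$ as the context grows, although $\alpha/\kappa=1$ throughout.

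## 4 Optimal Attention Weights

Among weights satisfying Assumption 2, the best alignment is a nondecreasing function of $\alpha/\kappa$. Within this class the criterion of [1] is thus valid for all estimators. Outside it, the criterion can select weights that lose the signal entirely.

**Corollary 2 (Sparse attention beats the top eigenvector).** *Let $\delta,\gamma,\|\mu\|,\sigma$ be as in Corollary 1. There is a sign law for which $R$ has a simple top eigenvalue and the following hold. Pooling with the top eigenvector forces every estimator to have vanishing alignment. Some nonnegative weights with strictly smaller $\alpha/\kappa$ allow positive alignment.*

*Proof.* Take $T\ge V\log^5V$ and $\xi_t=\operatorname{sign}(g_t+\eta g_{t+1})$, with independent standard Gaussians $g_t$ indexed modulo $T$. Neighboring signs have a correlation $r>0$ that vanishes as $\eta\downarrow0$, and all other correlations are zero. The top eigenvector of $R$ is $\mathbf 1$, with $\theta=1+2r$. For small $\eta$ we have $\rho<\rho_*(0)$, so Theorem 2 gives alignment zero.

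Now put equal weight on the first $\lfloor V/\log V\rfloor$ even positions. Their signs are independent, so $\alpha/\kappa=1$ and Theorem 3(a) applies. ∎

## 5 A Particular Case: Harmonic Causal Weights

From causal self-attention, [1] derives the weights $w_1=(1+\mathcal H_{T-1})/T$ and $w_t=(\mathcal H_{T-1}-\mathcal H_{t-1})/T$ for $t\ge2$, where $\mathcal H_n$ is the harmonic number. We treat these as a deterministic vector. Their advantage over mean pooling can persist against all estimators.

**Proposition 1.** *Fix $x\in(0,1)$ and $\sigma>0$, and let $T\ge V\log^8V$. Generate the first $\lfloor xT\rfloor$ signs as in Corollary 2, without wrapping around, and let the others be independent and uniform. Mean pooling and harmonic weights satisfy Assumption 2 with*
$$\theta_{\rm id}=1+2rx,\qquad\theta_{\rm cau}=1+rx\big(2+2\log(1/x)+\log^2(1/x)\big).$$
*If $\theta_{\rm cau}(\|\mu\|^2+\delta)>\rho_*(\sigma)$, then PCA with harmonic weights has strictly larger limiting alignment than any estimator with mean pooling.*

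*Proof.* For harmonic weights, $\kappa\ge1/T$ and $Tw_t\le2+\log(T/t)$. Hence $T_{\rm eff}\ge V\log^5V$ for large $V$. By dominated convergence, $Tw_{\lceil yT\rceil}\to\log(1/y)$ in $L^2(0,1)$. Therefore
$$\frac\alpha\kappa=1+2r\sum_{t<\lfloor xT\rfloor}a_ta_{t+1}\longrightarrow1+r\int_0^x\log^2(1/y)\,dy=\theta_{\rm cau}.$$
The same sum gives $\theta_{\rm id}$ for mean pooling. The signs are 1-dependent, so Theorem 2 applies to both. ∎

## 6 Conclusion

For long contexts observed with noise, the corrected alignment formula of [1] cannot be improved by any estimator. For contexts shorter than the vocabulary, its sample-level transition can be removed. Attention can therefore help in a way that $\alpha/\kappa$ does not measure: sparse weights preserve information about the tokens that were pooled.

**Extensions and open problems.** *(i)* We do not locate the transition between $T\asymp V$ and $T=V\log^5V$. *(ii)* The threshold for polynomial-time estimators may occur at shorter lengths. *(iii)* Theorem 2 does not cover $\delta\ge1$ or a non-Gaussian limit of $\zeta_n$.

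## References

1. M. E. A. Seddik. How does attention help? Insights from random matrices on signal recovery from sequence models. arXiv:2605.06826, 2026.
2. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
3. D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.
4. F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
5. A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I. *Ann. Statist.*, 2018.
6. L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. Preprint, 2017.
7. J. Barbier, F. Camilli, M. Mondelli, Y. Xu. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993, 2024.
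8. Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.
9. J. Barbier, F. Camilli, J. Ko, K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.
10. A. Sakata, Y. Kabashima. Statistical mechanics of dictionary learning. *EPL*, 2013.
11. A. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 2002.
12. S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.
13. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
14. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
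15. L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 1960.
16. R. Couillet, Z. Liao. *Random Matrix Methods for Machine Learning*, Chapter 2. Cambridge, 2022.
17. J. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
18. Z. Bai, J. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*, 1998.
19. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024.
20. P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.
21. H. Nguyen, E. Paquette. Surjectivity of near-square random matrices. *Combin. Probab. Comput.*, 2020.

## A Rotations of Nearly Gaussian Matrices

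Constants $c,C>0$ may change between lines, and auxiliary notation is local to each appendix. We write $\mathsf G$ for standard Gaussian measure and $g$ for a sample from it.

For a signed measure $p$ and a probability measure $p'$, let $[p:p']=\|dp/dp'\|_{L^2(p')}$. This quantity is multiplicative on products and does not increase under a common Markov kernel. It is therefore submultiplicative under convolution. By Cauchy–Schwarz,
$$\int\varphi\,d|p|\le[p:p']\Big(\int\varphi\,dp'\Big)^{1/2}\qquad(0\le\varphi\le1).\tag{3}$$

Fix $r\in(0,1)$. Call $\ell:\mathbb R\to\mathbb R$ *$\epsilon$-regular* if $\ell(y)=\mathbb E\ell_0(ry+\sqrt{1-r^2}g)$, where $|\ell_0-1|\le\epsilon$ and $\ell_0\mathsf G$ is a probability law with mean 0 and variance 1. Then $\ell\mathsf G$ is the law of $r\chi+\sqrt{1-r^2}g$ for $\chi\sim\ell_0\mathsf G$.

**Lemma 1.** *There are $c,C$ depending only on $r$ with the following property. Suppose $M^{-1/2}\le\epsilon\le c$ and $\epsilon N\le cM$. Let $X\in\mathbb R^{M\times N}$ have independent entries, those in column $n$ having law $\ell_n\mathsf G$ with $\ell_n$ $\epsilon$-regular. Let $O$ be an independent Haar element of the stabilizer of $\mathbf 1$ in $SO(M)$. Then $[\operatorname{law}(OX):\mathsf G]^2\le3e^{C\epsilon N}$.*

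*Proof.* For a regular $\ell$, put $L(y)=\prod_i\ell(y_i)$, $f=\log L$ and $Z(O)=\mathbb E_gL(g)L(Og)$. The quantity to bound equals $\mathbb E_O\prod_nZ_n(O)$. By Hölder's inequality it suffices to bound $\mathbb E_OZ(O)^N$ for one $\ell$.

Gaussian smoothing gives $|\ell'|,|\ell''|\le C\epsilon$, so $\|\nabla^2f\|\le C\epsilon$. In orthonormal Hermite polynomials, $\ell=1+\sum_{j\ge3}c_jH_j$ with $\sum_jr^{-2j}c_j^2\le\epsilon^2$.

**Step 1: Rotating homogeneous polynomials.** Let $\langle\cdot,\cdot\rangle_*$ be the inner product in which monomials are orthogonal and $\|z^\nu\|_*^2=\nu!$. The Bargmann map $F\mapsto\hat F(z)=\mathbb EF(z+g)$ is an isometry from $L^2(\mathsf G)$ for this inner product. It commutes with rotations and derivatives, and sends $H_j$ to $z^j/\sqrt{j!}$.

For real homogeneous polynomials $A,B$ of degree $k$ and Haar $O\in SO(M)$, we claim
$$\mathbb E_O\langle A,B\circ O\rangle_*^2\le k!\,(2/M)^k\,\mathbb EA(g)^2\,\mathbb EB(g)^2.\tag{4}$$
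Write $A=\sum_jA_j$, where $A_j=|z|^{2j}h_m$ and $h_m$ is harmonic of degree $m=k-2j$. The components are orthogonal in both inner products. We have $\hat h_m=h_m$, and the Laplacian is the $*$-adjoint of multiplication by $|z|^2$. This and polar coordinates give, with rising factorials,
$$\|A_j\|_*^2=4^jj!\,(M/2+m)_j\|h_m\|_*^2,\qquad\mathbb EA_j(g)^2=4^j(M/2+m)_{2j}\|h_m\|_*^2.$$
Thus $\|A_j\|_*^2\le j!(2/M)^j\,\mathbb EA_j(g)^2$. By Schur orthogonality, the left side of (4) equals $\sum_j\|A_j\|_*^2\|B_j\|_*^2/D_m$. Here $D_m\ge(M/2)^m/m!$ is the dimension of the harmonics of degree $m$. Since $j!^2m!\le k!$, (4) follows.

**Step 2: Typical rotations.** Put $\Phi_0=L$ and $\Phi_i=\partial_iL$. Define $\Gamma_{ij}(O)=\mathbb E\Phi_i(g)\Phi_j(Og)$ for $0\le i,j\le M$. Then $\Gamma=\sum_k\Gamma^{(k)}$, where $\Gamma^{(k)}$ pairs the degree-$k$ parts $\hat\Phi_{i,k}$. The only nonzero entry of $\Gamma^{(0)}$ is $\Gamma^{(0)}_{00}=1$, and $\Gamma^{(1)}=0$.

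Let $t$ be complex with $|t|\le1/4$. In one dimension, $\mathbb Eg^{2j}\le2^jj!$ and $\mathbb Eg^3=0$ give
$$\mathbb E|\hat\ell(tg)|^2\le1+C\epsilon|t|^4,\qquad\mathbb E|\hat\ell'(tg)|^2\le C\epsilon^2|t|^4.$$
Hence $\sum_i\mathbb E|\hat\Phi_i(tg)|^2\le e^{C\epsilon M|t|^4}$. Averaging over the argument of $t$, we find that $s_k:=\sum_i\mathbb E\hat\Phi_{i,k}(g)^2$ satisfies $\sum_k|t|^{2k}s_k\le e^{C\epsilon M|t|^4}$.

For $2\le k\le k_0:=\epsilon M/256$, choose $|t|^4=k/(\epsilon M)$. Then $s_k\le e^{Ck}(\epsilon M/k)^{k/2}$, and (4) gives $\mathbb E_O\|\Gamma^{(k)}\|_F^2\le(C\epsilon)^k$.

For the remaining degrees, $\sum_kr^{-2k}\|\hat L_k\|_*^2\le e^{\epsilon^2M}$. So for every $O$,
$$\Big\|\sum_{k>k_0}\Gamma^{(k)}\Big\|_F\le\sum_{k>k_0}(1+k)\|\hat L_k\|_*^2\le Ce^{-c\epsilon M}\le C\epsilon.$$
By Markov's inequality, the set $\mathcal G=\{O:\|\Gamma(O)-\Gamma^{(0)}\|_F\le C\epsilon\}$ has Haar measure at least $1/2$.

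**Step 3: All rotations.** Fix $O_0\in\mathcal G$, so that $Z(O_0)=1+O(\epsilon)$. Let $\pi$ have density $L(y)L(O_0y)/Z(O_0)$ with respect to $\mathsf G$, and put $K=\mathbb E_\pi[\nabla f(y)y^\top]$. With $\Gamma=\Gamma(O_0)$ and $Z=Z(O_0)$, Gaussian integration by parts gives, for $i,j\ge1$,
$$Z\,\mathbb E_\pi\partial_if=\Gamma_{i0},\qquad Z\,\mathbb E_\pi y_j=\Gamma_{j0}+\sum_{l\ge1}\Gamma_{0l}(O_0)_{lj},$$
$$Z\,K_{ij}=\mathbb E[\partial_{ij}L(g)L(O_0g)]+\sum_{l\ge1}\Gamma_{il}(O_0)_{lj}.$$
Thus $\|\mathbb E_\pi\nabla f\|$, $\|\mathbb E_\pi y\|$ and $\|K-K^\top\|_F$ are at most $C\epsilon$.

The measure $\pi$ is $\frac12$-strongly log-concave. Its Poincaré inequality gives $\mathbb E_\pi yy^\top\preceq CI$ and $\mathbb E_\pi\nabla f\nabla f^\top\preceq C\epsilon^2I$. In particular, $\|K\|\le C\epsilon$.

For any $O$, let $D=O^\top O_0-I$ and $\Psi(y)=f(y+Dy)-f(y)$. Then $Z(O)=Z(O_0)\mathbb E_\pi e^\Psi$. Taylor's formula and the identity $D+D^\top=-D^\top D$ give
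$$\mathbb E_\pi\Psi\le\langle K,D\rangle+C\epsilon\,\mathbb E_\pi\|Dy\|^2\le C\epsilon(\|D\|_F+\|D\|_F^2).$$
Also $\|\nabla\Psi\|\le\Xi:=C\epsilon\|Dy\|+\|D^\top\nabla f(y)\|$. The function $\Xi$ is $C\epsilon$-Lipschitz, and $\mathbb E_\pi\Xi^2\le C\epsilon^2\|D\|_F^2$.

By Bakry–Émery, $\operatorname{Ent}_\pi\varphi^2\le4\mathbb E_\pi\|\nabla\varphi\|^2$. By [13, Theorem 2.1], this implies $\mathbb E_\pi e^{\Psi-\mathbb E_\pi\Psi}\le\mathbb E_\pi e^{2\|\nabla\Psi\|^2}$. Sub-Gaussian concentration of $\Xi$ bounds the right side by
$$e^{4\mathbb E_\pi\Xi^2}\,\mathbb E_\pi e^{4(\Xi-\mathbb E_\pi\Xi)^2}\le e^{C\epsilon^2(1+\|D\|_F^2)}.$$
Since $\|D\|_F=\|O-O_0\|_F$, optimizing over $O_0$ yields
$$\log Z(O)\le C\epsilon\big(1+\operatorname{dist}_F(O,\mathcal G)^2\big).\tag{5}$$

**Step 4: Integration.** Let $O'$ be Haar in $SO(M)$. Compose it on the left with the planar rotation taking $O'\mathbf 1$ to $\mathbf 1$. The result $O$ is Haar in the stabilizer, and $\|O-O'\|_F\le3$. Concentration on $SO(M)$ [14] gives $\mathbb P(\operatorname{dist}_F(O',\mathcal G)>t)\le2e^{-cMt^2}$. Since $\epsilon N/M$ is small, integrating (5) gives $\mathbb EZ(O)^N\le3e^{C\epsilon N}$. ∎

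## B Gaussian Reduction (Theorem 1)

### B.1 One vector of weighted counts

Let $P$ project $\mathbb R^M$ onto $\mathbf 1^\perp$. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$.

**Lemma 2.** *Fix $\tau_0\in(0,1)$ and $C_0$, and put $r^2=1-\tau_0^2/2$. Let $p$ be the law of $\sqrt M\sum_ta_tP\iota_{v_t}+\tau Pg$, with independent uniform $v_t\in[M]$. Suppose*
$$\sum_ta_t^2+\tau^2=1,\qquad\tau\ge\tau_0,\qquad\epsilon_1^2:=M\max_ta_t^2\le C_0\log^{-5}M.$$
*Then there are a $C(\log M)^{-1/2}$-regular $\ell$ and a measure $0\le\tilde p\le p$ such that $p-\tilde p$ has negligible mass and $[\tilde p:p_\ell]\le1+o(1)$. Here $p_\ell$ is the image of $(\ell\mathsf G)^{\otimes M}$ under $P$. The bounds are uniform in $a$ and $\tau$.*

*Proof.* **Step 1: Poissonization.** We use Le Cam's accompanying laws [15], expanded to logarithmic order. Products of measures denote convolutions. Let $p_t$ be the law of $U_t=\sqrt Ma_tP\iota_{v_t}$, and let $\phi_t=p_t-1$, where $1$ is the point mass at zero. Then $e^{\phi_t}$ is a compound Poisson law, and
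$$\Delta_t:=p_t-e^{\phi_t}=-\phi_t^2\pi_t,\qquad\pi_t=\int_0^1(1-x)e^{x\phi_t}dx.$$
Since $0\le e^{x\phi_t}\le e^{1-x}e^{\phi_t}$ as measures, $0\le\pi_t\le e^{\phi_t}$.

Put $m=\lceil\log M\rceil$, and split the Gaussian term into $2m$ pieces of law $\mathsf G'=\mathcal N(0,\tau^2P/(2m))$. For an independent copy $U_t'$, the variable $\langle U_t,U_t'\rangle$ is centered, is bounded by $\epsilon_1^2$, and has variance at most $Ma_t^4$. Therefore
$$[\phi_t\mathsf G':\mathsf G']^2=\mathbb Ee^{2m\langle U_t,U_t'\rangle/\tau^2}-1\le b_t:=4m^2Ma_t^4/\tau^4,\qquad b:=\sum_tb_t=O(\log^{-3}M).$$
Expand the product, stopping at the $m$-th factor $\Delta_t$. With $\Delta_S=\prod_{t\in S}\Delta_t$,
$$\prod_tp_t=\sum_{|S|<m}\Delta_S\prod_{t\notin S}e^{\phi_t}+\sum_{|S|=m}\Delta_S\prod_{t\notin S,\ t<\max S}e^{\phi_t}\prod_{t>\max S}p_t.$$
Convolve with $(\mathsf G')^{2m}$, assigning one Gaussian piece to each factor $\phi_t$ in $\Delta_S$. Let $p_*=(\mathsf G')^{2m}\prod_te^{\phi_t}$. Each term of the first sum has $[\,\cdot:p_*]\le\prod_{t\in S}b_t$. Each term of the second has total variation at most the same product. Hence
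$$p=\psi p_*+p_{\rm rem},\qquad\|\psi\|_{L^2(p_*)}\le e^b,\qquad\|p_{\rm rem}\|_{TV}\le b^m,\tag{6}$$
and $b^m$ is negligible.

**Step 2: One coordinate.** By Poisson splitting, $p_*$ is the projection of a vector with i.i.d. coordinates of the form $\sqrt M\sum_ta_t(n_t-1/M)+\tau g$, with independent $n_t\sim\operatorname{Poi}(1/M)$. Write such a coordinate as $r\chi+\sqrt{1-r^2}g$. Then $\chi$ has mean 0, variance 1, and an independent Gaussian summand of variance at least $\tau_0^2/2$.

With $j_t=\sqrt Ma_t/r$, we have $\mathbb Ee^{z\chi}=e^{z^2/2+\Lambda(z)}$, where
$$\Lambda(z)=\frac1M\sum_t\big(e^{j_tz}-1-j_tz-j_t^2z^2/2\big).$$
Let $B=\log^{2/3}M$. For $|\Re z|\le B$, we have $|\Lambda(z)|\le C\epsilon_1|z|^3$. Fourier inversion along $\Re z=y$ shows that the density of $\chi$ relative to $\mathsf G$ is
$$\ell_1(y)=(2\pi)^{-1/2}\int e^{-x^2/2+\Lambda(y+ix)}dx.$$
The Gaussian summand bounds the modulus of the integrand by $e^{\Lambda(y)-\tau_0^2x^2/4}$. Using $|e^A-e^{A'}|\le|A-A'|\max(|e^A|,|e^{A'}|)$, we obtain
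$$|\ell_1(y)-1|\le C\epsilon_1B^3\le C(\log M)^{-1/2}\qquad(|y|\le B).$$
Also $\mathbb P(|\chi|>B)\le2e^{-B^2/2+o(1)}$ is negligible, and $\mathbb E\chi^4\le C$.

Replace $\ell_1$ by 1 outside $[-B,B]$. This changes the moments of orders 0, 1 and 2 negligibly. Restore them by adding a quadratic polynomial times $1_{[-1,1]}$, with negligible coefficients. The resulting $\ell_0$ defines a regular $\ell$ for which $\|p_*-p_\ell\|_{TV}$ is negligible.

**Step 3: Truncation.** The set $\mathcal B=\{dp_*/dp_\ell>1+1/M\}$ has $p_*$-mass at most $(M+1)\|p_*-p_\ell\|_{TV}$. By (6), $\int_{\mathcal B}|\psi|dp_*$ is negligible. The measure $\tilde p=\min(p,|\psi|1_{\mathcal B^c}p_*)$ therefore misses negligible mass, and $[\tilde p:p_\ell]^2\le(1+1/M)e^{2b}$. ∎

### B.2 Proof of Theorem 1

**Step 1: Conditioning.** The variables $\zeta_n$ converge both in law and in second moment. We can therefore couple each $\xi_n$ with a standard Gaussian $h_n$ so that $\mathbb E(\zeta_n-\sqrt\theta h_n)^2\to0$.

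The range of $P_0$ is the sum of the zero-sum subspaces on the two classes, each class having $M=V/2$ tokens. Given $\xi_n$, the two components of $b_n$ are independent, with covariances $v_n^\pm P$, where $v_n^\pm=1\pm\sum_ta_t^2\xi_{n,t}$. Moreover $\mathbb E(v_n^+-1)^2\le\lambda_{\max}(R)/T_{\rm eff}$.

Condition on $\omega=(\bar\mu,\Sigma_0,(\xi_n)_n,h)$. For some deterministic $\epsilon_d\to0$, with probability tending to one,
$$\|\Sigma_0\|\le4,\qquad\sum_n(v_n^+-1)^2\le\frac1{\log V},\qquad\|\bar\mu\zeta^\top-\sqrt\rho\,\bar uh^\top\|_F^2\le\epsilon_dd.\tag{7}$$

**Step 2: Inserting a rotation.** Let $O=O_+\oplus O_-$, with independent blocks as in Lemma 1. Given $\omega$, the matrix $Z_0O$ has the law of $Z_0$. Put $\eta=\sigma/2$ and $B=[b_1,\dots,b_N]$. By (1), on (7) the conditional law of $Y^\circ$ is that of
$$\bar\mu\zeta^\top+V^{-1/2}Z_0\,O(B+\eta P_0G')+(\sigma^2I-\eta^2\Sigma_0)^{1/2}G'',$$
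with independent standard Gaussian $G',G''$.

**Step 3: Four replacements.** Each replacement below has $[\,\cdot:\cdot\,]\le e^{o(d)}$, uniformly on (7).

1. After division by $(v_n^\pm+\eta^2)^{1/2}$, each of the $2N$ components of the columns of $B+\eta P_0G'$ satisfies Lemma 2. Discard total mass $o(1)$ and replace their laws by the corresponding $p_\ell$.
2. Apply Lemma 1 in each class. Projection by $P$ and column scaling commute with the rotations. This replaces the rotated matrix by independent Gaussian components of covariances $(v_n^\pm+\eta^2)P$.
3. Replace each $v_n^\pm$ by 1. Since $[\mathcal N(0,1+t):\mathsf G]^2=(1-t^2)^{-1/2}$, the cost is at most $e^{CV/\log V}$.
4. The columns now have covariance $\Sigma_0+\sigma^2I$. Replace the mean by $\sqrt\rho\,\bar uh^\top$, at cost at most $e^{\epsilon_dd/\sigma^2}$.

Four applications of (3) give
$$\mathbb P((\bar u,Y^\circ)\in\mathcal A_d\mid\omega)\le o(1)+e^{o(d)}\,\mathbb P((\bar u,Y^G)\in\mathcal A_d\mid\omega)^{1/16}.$$
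Integrating over $\omega$ and applying Jensen's inequality completes the proof. ∎

## C Optimal Alignment (Theorem 2)

Steps 1–4 concern the Gaussian model (2). Write $q=q_\sigma(\rho)$, $\bar Y=Y^G/\sqrt N$ and $S=\bar Y\bar Y^\top$.

**Step 1: Standard spectral facts.** Let $H$ be the Marchenko–Pastur law of ratio $\delta$, shifted by $\sigma^2$. Put
$$G_H(t)=\int\frac{dH(\tau)}{t-\tau},\qquad x(t)=t(1-\gamma+\gamma tG_H(t)),\qquad x'(t)=1-\gamma\int\frac{\tau^2\,dH(\tau)}{(t-\tau)^2}.$$
The Marchenko–Pastur equation reads $t=\beta(1/G_H(t))$. Since $\delta<1$, $G_H$ extends continuously to the closed upper half-plane. On the real line it takes positive real values only at or beyond the right edge of $H$, and these values are at most $1/(\delta+\sqrt\delta)$.

For $\rho>\delta+\sqrt\delta$, we have $G_H(\beta(\rho))=1/\rho$ and $\lambda=x\circ\beta$. To the right of $\operatorname{supp}H$, $x'$ increases from $-\infty$ to 1, so $\rho_*$ is unique. At fixed $\rho$, $x'(\beta)$ decreases with $\sigma$, so $\rho_*(\sigma)\ge\rho_*(0)$. Above $\rho_*$, $q=\beta'\cdot x'(\beta)\cdot\beta/x(\beta)$ is a product of positive increasing factors.

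We use the following results on sample covariance matrices.

- The spectral distribution of $S$ converges to a law $\nu$. Its Stieltjes transform $m$ satisfies $zm=-\int(1+\underline m\tau)^{-1}dH(\tau)$, where $\underline m=-(1-\gamma)/z+\gamma m$. With $\Sigma=\Sigma_0+\sigma^2I+\rho\bar u\bar u^\top$, we have $\bar u^\top[(S-z)^{-1}+z^{-1}(I+\underline m\Sigma)^{-1}]\bar u\to0$ for $\Im z>0$ [16].
- The function $m$ extends continuously to $\mathbb R\setminus\{0\}$. If $t\ne0$ lies outside $\operatorname{supp}H$ and $x'(t)>0$, then $x(t)\notin\operatorname{supp}\nu$ and $\underline m(x(t))=-1/t$ [17].
- The quantity $\|W\|^2/N$ converges to the right edge $\lambda_+$ of $\nu$ [18].

These limits come with exponential concentration. Write $W$ in law as $Z_0G'/\sqrt V+\sigma G''$. Outside an event of probability $e^{-cd}$, the norms of $Z_0,G',G'',h$ are at most $C\sqrt d$. On that set, $S$ is a $C/\sqrt d$-Lipschitz function of them in Frobenius norm. Gaussian concentration then shows that fixed deviations of $\|W\|^2/N$, $d^{-1}\operatorname{tr}\varphi(S)$ and $\bar u^\top\varphi(S)\bar u$, for Lipschitz $\varphi$, have probability at most $e^{-cd}$.

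**Step 2: The spectral measure at the signal.** By Sherman–Morrison, the spectral measure of $S$ at $\bar u$ converges to the law $\nu_u$ with transform
$$m_u=\frac{m}{1-\rho D},\qquad D=zm\underline m.$$
With $t=-1/\underline m$, the equations above give $D=G_H(t)$, $t=\beta(1/D)$, $z=\lambda(1/D)$ and $m=-tD/z$.

By continuity, $1-\rho D$ can vanish on $(0,\infty)$ only at $x_0=\lambda(\rho)$. Elsewhere $\nu_u$ has density $\Im m_u/\pi$, which vanishes wherever $\Im m=0$. For $z<0$ we have $0<m_u\le m$, so $\nu_u(\{0\})\le\nu(\{0\})$.

If the denominator does vanish at $x_0$, then $G_H(\beta(\rho))=1/\rho$, so $\rho\ge\delta+\sqrt\delta$. The atom there has mass
$$\lim_{z\to x_0}(x_0-z)m_u(z)=-\rho\lambda'(\rho)m(x_0)=\beta\lambda'/\lambda.$$
This is positive only for $\rho>\rho_*$. Conversely, if $\rho>\rho_*$, the second fact in Step 1 shows that $x_0>\lambda_+$ and that the denominator vanishes there. In all cases,
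$$\nu_u\text{ is a point mass of weight }q\text{ plus a measure }\nu_{\rm ac}\ll\nu.\tag{8}$$

**Step 3: The likelihood is nearly invariant within spectral windows.** Put $v=\sqrt{\rho/N}\,h$. Fix a large $K$ and suppose $\|\bar Y\|,\|v\|\le K$. Partition $[0,K]$ into finitely many intervals of length at most $b$. Choose the interior endpoints so that their squares are not atoms of $\nu$ or $\nu_u$. Let $\mathcal U_j$ be the spectral subspace of $S^{1/2}$ for the $j$-th interval.

Obtain $\bar Y_b$ by rounding each singular value of $\bar Y$ down to the left endpoint of its interval. For $O\in\prod_jO(\mathcal U_j)$, let $O'$ act in the same way on the matching right singular vectors of $\bar Y_b$, and as the identity on its kernel. Then $O\bar Y_bO'^\top=\bar Y_b$.

Let $p$ be the density of $W/\sqrt N$. We claim that
$$\big|\log p(\bar Y-O\bar u(O'v)^\top)-\log p(\bar Y-\bar uv^\top)\big|\le N\varpi(b),\tag{9}$$
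where $\varpi$ depends only on $K,\sigma$ and $\varpi(b)\to0$ as $b\to0$.

The matrix $\tilde Y=O^\top\bar YO'$ has the singular values of $\bar Y$, and $\|\tilde Y-\bar Y\|\le2b$. The first argument in (9) has the singular values of $\tilde Y-\bar uv^\top$. Let $l',l\in\mathbb R^d$ list the squared singular values of the two arguments in decreasing order, padded with zeros.

Expand their $j$-th power sums as traces. The terms without a factor $\bar uv^\top$ or its transpose agree. Each other term is a product of rank at most one, so its trace changes by at most $C_jb$. Thus $|\sum_i(l_i')^j-\sum_il_i^j|\le C_jb$.

It follows that each moment of
$$\Delta(y)=\#\{i:l_i'>y\}-\#\{i:l_i>y\}$$
is $O(b)$. This function is supported in $[0,4K^2]$. Also $|\Delta|\le2$, because the arguments in (9) differ by rank at most two. To any prescribed $L^1$ accuracy, all indicators of subintervals of $[0,4K^2]$ can be approximated using finitely many polynomials. Hence $\sup_x|\int_x^\infty\Delta|\to0$ as $b\to0$, uniformly in $d$. The identity $\sum_{i\le k}l_i=\min_{x\ge0}[kx+\sum_i(l_i-x)_+]$ now gives
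$$\max_k\Big|\sum_{i\le k}(l_i'-l_i)\Big|\longrightarrow0\quad\text{uniformly as }b\to0.\tag{10}$$

Put $\Sigma_1=\Sigma_0+\sigma^2I$. By orthogonal invariance of its law, $N^{-1}\log p$ equals, up to a constant,
$$\psi(l)=\frac1N\log\mathbb E\Big[(\det\Sigma_1)^{-N/2}\exp\Big(-\frac N2\sum_i(\Sigma_1^{-1})_{ii}l_i\Big)\Big].$$
This function is symmetric and convex, with partial derivatives in $[-1/(2\sigma^2),0]$. At a decreasing vector its partial derivatives are therefore nonincreasing in $i$. Convexity and summation by parts give
$$|\psi(l')-\psi(l)|\le\sigma^{-2}\max_k\Big|\sum_{i\le k}(l_i'-l_i)\Big|.$$
Together with (10), this proves (9).

**Step 4: An exponential bound for every estimator.** Fix $\eta>0$. By (8), choose $\Lambda$ so that $\nu(I)\le2/\Lambda$ implies $\nu_{\rm ac}(I)\le\eta^2/2$. Then choose $b$ with $\varpi(b)<\gamma\eta^2/(4\Lambda)$.

Let $\mathcal T$ be the event that $\|\bar Y\|,\|v\|\le K$ and that, on every union of windows, the empirical spectral measure is within $1/\Lambda$ of $\nu$ and the spectral measure at $\bar u$ is within $\eta^2/2$ of $\nu_u$. By Step 1, $\mathbb P(\mathcal T^c)\le e^{-cd}$.

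Let $\bar u_j$ be the projection of $\bar u$ onto $\mathcal U_j$. Call window $j$ *heavy* if $\|\bar u_j\|^2>\Lambda\dim(\mathcal U_j)/d$. Heavy windows have total dimension at most $d/\Lambda$. On $\mathcal T$, they therefore carry at most $q+\eta^2$ of $\|\bar u\|^2$.

Take $O$ Haar in $\prod_jO(\mathcal U_j)$. For a fixed unit vector $\hat v$, the heavy windows contribute at most $\sqrt q+\eta$ to $|\hat v^\top O\bar u|$. The others contribute independent centered sub-Gaussian terms, with total variance proxy $\sum_j\|\hat v_j\|^2\|\bar u_j\|^2/\dim\mathcal U_j\le\Lambda/d$. So on $\mathcal T$,
$$\mathbb P_O(|\hat v^\top O\bar u|>\sqrt q+2\eta)\le2e^{-d\eta^2/(2\Lambda)}.$$

For an estimator $\hat v$, let $\mathcal A=\{|\hat v^\top\bar u|>\sqrt q+2\eta\}$. Then
$$\mathbb P(\mathcal A\cap\mathcal T)=\int\mathbb E_{\bar u,v}\big[p(\bar Y-\bar uv^\top)1_{\mathcal A\cap\mathcal T}\big]\,d\bar Y.$$
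At fixed $\bar Y$, the substitution $(\bar u,v)\mapsto(O\bar u,O'v)$ preserves both the prior and $\mathcal T$. Make this substitution, apply (9), and average over $O$. Uniformly over estimators,
$$\mathbb P(\mathcal A)\le e^{-cd}+2e^{N\varpi(b)-d\eta^2/(2\Lambda)}\le e^{-c'd}.\tag{11}$$

For achievability, let $\rho>\rho_*$. Choose a Lipschitz $\varphi$ with values in $[0,1]$ that vanishes up to slightly beyond $\lambda_+$ and equals 1 at $x_0$. The second eigenvalue of $S$ is at most $\|W\|^2/N$. Outside an exponentially unlikely event, the top eigenvector $\hat u_S$ therefore satisfies
$$(\hat u_S^\top\bar u)^2\ge\bar u^\top\varphi(S)\bar u\ge q-\eta.\tag{12}$$
This also holds after centering, which in the Gaussian model amounts to using $N-1$ columns.

**Step 5: Return to the sequence model.** The vector $\bar z$ is independent of $(\bar u,Y^\circ)$, so an estimator based on $Y$ is a randomized estimator based on $Y^\circ$. The centered sample covariance depends on $Y^\circ$ alone. Theorem 1 thus transfers the conclusions of (11) and (12) to $Y$.

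Given $\bar\mu$, the vector $u$ is independent of $Y$, and its component in $\bar u^\perp$ is rotationally invariant. Hence $\hat v^\top u=(\hat v^\top\bar u)(\bar u^\top u)+o_P(1)$. Finally, $(\bar u^\top u)^2\to\|\mu\|^2/(\|\mu\|^2+\delta)$. ∎

## D Removing the Sample Transition (Theorem 3)

We may assume that $\sigma$ is small, by enlarging $C$. The tokens are i.i.d. uniform on $[V]$. The law of $(u,Y)$ does not depend on $s$, so we take $s$ uniform among balanced vectors and independent of the tokens.

Split the sequences into batches of sizes $N_1=\lfloor(N+V)/2\rfloor$ and $N_2=N-N_1$, and put $n_i=N_i-1$. Let $A_i\in\mathbb Z^{V\times N_i}$ be the count matrices. Multiply batch $i$ on the right by an isometry $J_i$ onto $\mathbf 1^\perp\subset\mathbb R^{N_i}$. This gives
$$Y_i=EB_i+\sigma G_i,\qquad B_i=A_iJ_i/\sqrt T=PB_i,$$
where $P$ now projects $\mathbb R^V$ onto $\mathbf 1^\perp$.

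**Step 1: Singular values of the counts.** Let $Q$ be a deterministic $V\times k$ isometry into $\mathbf 1^\perp$, with $k\le n_i$. We claim that, uniformly in $Q$,
$$\text{all singular values of }F=\sqrt{V/n_i}\,Q^\top B_i\text{ are within }\sqrt{k/n_i}+o_P(1)\text{ of }1.\tag{13}$$

We use the spectrum universality theorem of [19]. Let $X$ be a deterministic symmetric $n\times n$ matrix plus a sum $X_0$ of independent centered symmetric matrices, each of norm at most $R_0$. Put $\varsigma^2=\|\mathbb EX_0^2\|$ and $\varsigma_*^2=\sup\mathbb E|\langle v,X_0v'\rangle|^2$, the supremum being over unit vectors. With probability at least $1-ne^{-t}$, the spectrum of $X$ is within Hausdorff distance
$$C\big(\varsigma_*t^{1/2}+R_0^{1/3}\varsigma^{2/3}t^{2/3}+R_0t\big)$$
of that of the Gaussian matrix with the same mean and covariance.

The entries of $F$ are uncorrelated with variance $1/n_i$. Each token contributes an independent centered summand of norm at most $C/\sqrt T$. Apply the theorem to $\begin{pmatrix}0&F\\F^\top&I\end{pmatrix}$ with $t=2\log V$. The error vanishes because $T\ge\log^5V$. The nonpositive eigenvalues are $\frac12-\sqrt{\frac14+s_j(F)^2}$, and all others are at least 1. The usual Gaussian singular value bounds now give (13).

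Write $B=B_1$ and $K=B^\top B$. Since $\lim n_1/V>1$, with probability tending to one $B$ has range $\mathbf 1^\perp$ and its nonzero singular values lie in a fixed interval $[c_0,C_0]$ with $c_0>0$. We work on this event.

**Step 2: A small set of candidates.** Let $\mathcal K$ consist of the matrices $B'^\top B'$, where $B'=A'J_1/\sqrt T$, $\|B'\|\le C_0$, and $A'$ is a count matrix with column sums $T$. In case (a),
$$\log|\mathcal K|\le N\log\binom{V+T-1}{T}=o(V^2).$$

In case (b), we also require $A'$ to have the same integer kernel as $A_1$, an idea from [20]. This kernel is observable: almost surely $E$ annihilates no nonzero integer vector, so $EA_1$ and $A_1$ have the same integer kernel.

To count these candidates, we show that the column differences of $A_1$ generate the lattice $\mathcal L=\mathbb Z^V\cap\mathbf 1^\perp$ with probability tending to one. We argue one prime at a time, as in [21].

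Over a field $\mathbb F$, a nonzero linear functional on $\mathcal L\otimes\mathbb F$ is given by a nonconstant function on tokens. Choose two tokens on which it differs. Since $T\ge V$, a sequence contains one of them with probability at least $1-e^{-2}$. Swapping the first such occurrence for the other token preserves the law and changes the value of the functional. So each new column, minus the first column, leaves a given proper subspace with probability at least $(1-e^{-2})/2>0.43$. Hence $3V$ such differences span $\mathcal L\otimes\mathbb F$ with probability $1-e^{-cV}$.

Apply this over $\mathbb Q$ to the first $3V$ differences. By Hadamard's inequality, they generate a sublattice of index at most $(2T)^V$, which has at most $V\log_2(2T)$ prime divisors. By a union bound, the next $3V$ differences span modulo each of these primes. Together the differences therefore generate $\mathcal L$. There are enough columns because $\gamma\le\delta/12$.

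Any candidate has the form $A'=UA_1$, so $U$ maps $\mathcal L$ to integer vectors. Since $B'=UB$, the norm of $U$ on $\mathbf 1^\perp$ is at most $C_0/c_0$. Thus $B'$ is determined by the $V-1$ integer vectors $U(\iota_v-\iota_1)$, each of bounded norm. This gives $\log|\mathcal K|=O(V\log V)$.

In both cases, $K\in\mathcal K$ and $\log|\mathcal K|=o(V^2)$.

**Step 3: Estimating $K$ from few coordinates.** Choose a deterministic $d_1\to\infty$ with $d_1=o(d)$ and $\log|\mathcal K|=o(d_1V)$. For $Y_i$, $E$ and $\mu$, a superscript $\mathrm a$ denotes the first $d_1$ rows and $\mathrm b$ the remaining rows.

Let $\hat K\in\mathcal K$ be closest in Frobenius norm to $\tilde K=(Y_1^{\rm a})^\top Y_1^{\rm a}/d_1-\sigma^2I$. Then
$$\|\hat K-K\|_F^2\le2\langle\hat K-K,\tilde K-K\rangle.$$
The signal contributes to $\tilde K$ a matrix of rank at most two and norm $O_P(V/d_1)$, so it contributes $o_P(V)$ to the right side. Without the signal, the rows of $Y_1^{\rm a}$ are i.i.d. $\mathcal N(0,K+\sigma^2I)$ given the tokens. For each fixed candidate and $\eta\in(0,1)$, the Hanson–Wright inequality bounds the probability that the remaining inner product exceeds $\eta V$ by $2e^{-c\eta^2d_1V}$. A union bound gives $\|\hat K-K\|_F^2=o_P(V)$.

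Put $\varphi(x)=1/\max(x,c_0^2)$, so that $B\varphi(K)B^\top=P$. Since $\varphi$ is bounded and Lipschitz, the matrix $\Delta=B\varphi(\hat K)B^\top-P$ satisfies
$$\|\Delta\|\le C,\qquad\|\Delta\|_F^2=o_P(V).$$

We also have $\|\Delta s\|^2=o_P(V)$. To see this, first delete the signal from $E^{\rm a}$, which makes $\Delta$ independent of $s$. By Hanson–Wright, the event
$$\{\|\Delta\|\le C,\ \|\Delta\|_F^2\le\eta V/2,\ \|\Delta s\|^2>\eta V\}$$
then has probability at most $C\sqrt Ve^{-c_\eta V}$, where the factor $\sqrt V$ accounts for balance. Restoring the signal costs a factor $e^{V\|\mu^{\rm a}\|^2/2}$ in (3), and $\|\mu^{\rm a}\|=o_P(1)$. So the event remains unlikely.

**Step 4: A small subspace containing the outlier.** Let $\Sigma_*=E^{\rm b}P(E^{\rm b})^\top/V$, with unit top eigenvector $x$. By the Gaussian case of [4], its top two eigenvalues converge to
$$\beta_1=(1+\|\mu\|^2)(1+\delta/\|\mu\|^2)\quad\text{and}\quad\beta_2=(1+\sqrt\delta)^2<\beta_1.$$
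After padding $x$ with zeros, $(x^\top u)^2$ converges to the main term of Theorem 3.

Form the observable matrix
$$\hat\Sigma=Y_1^{\rm b}\varphi(\hat K)(Y_1^{\rm b})^\top/V=\Sigma_*+E^{\rm b}\Delta(E^{\rm b})^\top/V+O(\sigma),$$
where the error is in operator norm. The vector $P(E^{\rm b})^\top x$ is a bounded multiple of $s$ plus a vector of norm $O(\sqrt V)$ in $\{\mathbf 1,s\}^\perp$. Given $s$ and $\Delta$, the latter vector is rotationally invariant. Indeed, multiplying $E^{\rm b}$ on the right by a rotation of that subspace preserves its conditional law and leaves $\Sigma_*$ unchanged. Step 3 therefore gives $\|\Delta(E^{\rm b})^\top x\|=o_P(\sqrt V)$, and so
$$\|\hat\Sigma x-\beta_1x\|\le C\sigma+o_P(1).$$

Let $\Pi$ be the spectral projection of $\hat\Sigma$ above $(\beta_1+\beta_2)/2$. Then $\|x-\Pi x\|\le C\sigma+o_P(1)$. The middle term of $\hat\Sigma$ has squared Frobenius norm $o_P(V)$, so only $o_P(V)$ of its eigenvalues exceed $(\beta_1-\beta_2)/8$. For small $\sigma$, Weyl's inequalities give $\operatorname{rank}\Pi=o_P(V)$.

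**Step 5: Selecting the direction.** The tokens and noise of the second batch are independent of $(E,\Pi)$. Apply (13) to that batch, with the columns of $Q$ spanning the range of $P(E^{\rm b})^\top\Pi$. In operator norm,
$$\Pi\,\frac{Y_2^{\rm b}(Y_2^{\rm b})^\top}{n_2}\,\Pi=\Pi\Sigma_*\Pi+O(\sigma)+o_P(1).$$
Let $\hat v$ be the top eigenvector of the left side. Comparison with $\Pi x$ gives $\hat v^\top\Sigma_*\hat v\ge\beta_1-C\sigma-o_P(1)$. The gap $\beta_1-\beta_2$ then gives $\min_\pm\|\hat v\pm x\|\le C\sqrt\sigma+o_P(1)$. Padding $\hat v$ with $d_1$ zeros yields the required estimator. ∎
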